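\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}

\newenvironment{proof}[1][Proof]
 {\begin{trivlist}\item[\hskip\labelsep{\bf #1.}]}
 {\hspace*{\fill}$\square$\end{trivlist}}

\def\inner#1#2{{\langle #1,#2\rangle}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}
\def\bbR{\mathbb{R}}
\def\bp{\mathbf{p}}
\def\one{\mathbf{1}}
\def\calX{\mathcal{X}}
\def\calS{\mathcal{S}}
\def\calN{\mathcal{N}}
\def\calT{\mathcal{T}}
\def\calW{\mathcal{W}}
\def\mmix{m_{\mathrm{mix}}}
\def\mexp{m_{\mathrm{exp}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{The sample complexity of Monte Carlo Information Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback-Leibler (KL) divergence on a mixture or exponential family is a Bregman divergence whose generator is an integral, often an intractable one.
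Nielsen and Hadjeres replaced this integral by an importance sampling sum, and proved under non-degeneracy assumptions that the sum is almost surely a Bregman generator.
We determine how many samples are needed for a stronger property: all divergences in a Hilbert ball of radius $\log R$ are preserved within a factor $1\pm\eps$.
For mixture families of order $D$, with the best proposal and the worst family, the answer is $\eps^{-2}D^2R\log\log R$ up to universal constants when $3\le R\le 2^{D/2}$.
For larger $R$ it is $\eps^{-2}(\Theta(\log R/D))^{D}\log\log R$.
For exponential families in the latter range, the exponent $D$ drops to $D/2$.
In the former range, and for $\eps\ge D^{-1/2}$, no positive quadrature rule for mixtures improves on Monte Carlo by more than $O(\log\log R)$ in the worst case.
The results cover discrete supports, and they yield approximation guarantees for KL clustering.
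\end{abstract}

\noindent{\bf Keywords}: Bregman generator, Fisher metric, Importance sampling, Minimax sample size, Leverage score, Mixture family, Exponential family, Clustering.

\section{Introduction}

We recall the Monte Carlo generators in \S\ref{sec:gen}, pose the problem and summarize its solution in \S\ref{sec:problem}, compare with earlier work in \S\ref{sec:earlier}, and state two probabilistic tools in \S\ref{sec:tools}.
The letters $c,C$ denote positive universal constants that may change from line to line. We write $[n]=\{1,\ldots,n\}$ and $k=D+1$.

\subsection{Monte Carlo generators of dually flat spaces}\label{sec:gen}

A Bregman generator is a strictly convex $C^2$ function $\Psi$. It defines the metric $\nabla^2\Psi$ and the divergence
$B_\Psi(\xi:\xi')=\Psi(\xi)-\Psi(\xi')-\inner{\xi-\xi'}{\nabla\Psi(\xi')}$.
There are two basic statistical examples~\cite{Amari}.

A {\em mixture family} of order $D$ is given by linearly independent positive probability densities $\bp=(p_0,\ldots,p_D)$ on $(\calX,\mu)$.
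Its members are $p(x;\eta)=\inner{w(\eta)}{\bp(x)}$, where the weights $w(\eta)=(1-\sum_i\eta_i,\eta_1,\ldots,\eta_D)$ are positive.
An {\em exponential family} of order $D$ is given by a statistic $t:\calX\to\bbR^D$ such that $1,t_1,\ldots,t_D$ are linearly independent modulo $\mu$-null sets.
Its members are $p(x;\theta)\propto e^{\inner{\theta}{t(x)}}$, any carrier term being absorbed in $\mu$.
For a measure $\nu$ on $\calX$, put
\[
G_\nu(\eta)=\int p(x;\eta)\log p(x;\eta)\,\dd\nu(x),\qquad
F_\nu(\theta)=\log\int e^{\inner{\theta}{t(x)}}\dd\nu(x).
\]
The ideal generators are $G=G_\mu$, assumed finite, and $F=F_\mu$.
Their Hessians are the Fisher metrics, and their Bregman divergences are the KL divergences (with swapped arguments for $F$).
In general, $\nabla^2F_\nu(\theta)$ is the covariance of $t$ under the probability measure proportional to $e^{\inner{\theta}{t}}\nu$, and
\begin{equation}\label{eq:hessG}
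u^\top\nabla^2G_\nu(\eta)u=\int\frac{\inner{v}{\bp}^2}{\inner{w(\eta)}{\bp}}\,\dd\nu,
\qquad v=\Big(-\sum_iu_i,u_1,\ldots,u_D\Big)\perp\one.
\end{equation}

A {\em rule} is a nonzero positive measure carried by finitely many points, called its nodes.
An iid sample $\calS=(x_1,\ldots,x_m)$ from a proposal density $q$ gives the Monte Carlo (MC) rule $\nu_\calS$, which puts mass $1/(mq(x_i))$ at each $x_i$.
The functions $G_{\nu_\calS}$ and $F_{\nu_\calS}$ are the MC generators of Nielsen and Hadjeres.
Their main result~\cite[Theorems 2 and 4]{NH} is that these are almost surely Bregman generators, under assumptions (AMF and AEF) that exclude discrete supports.
They also give a pointwise consistency statement~\cite[Theorem 1]{NH}.

\subsection{Faithful geometries and their sample complexity}\label{sec:problem}

Strict convexity does not say how close the MC geometry is to the ideal one. We therefore ask for more.

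\begin{definition}[Faithful rule]
Let $\Psi$ be $G$ or $F$, and let $0<\eps<1$. A rule $\nu$ is {\em $\eps$-faithful} on a convex body $K$ of parameters if
$(1-\eps)\nabla^2\Psi\preceq\nabla^2\Psi_\nu\preceq(1+\eps)\nabla^2\Psi$ at every point of $K$.
\end{definition}

By Taylor's formula with integral remainder, this is equivalent to
\begin{equation}\label{eq:div}
(1-\eps)B_\Psi(\xi:\xi')\le B_{\Psi_\nu}(\xi:\xi')\le(1+\eps)B_\Psi(\xi:\xi')\qquad\text{for all }\xi,\xi'\in K.
\end{equation}
The kernel of $\nabla^2\Psi_\nu$ does not depend on the parameter. Hence a faithful rule gives a Bregman generator on the whole parameter space.

Throughout, $R\ge3$ and $L=\log R$. We work on balls of radius $L$ for Hilbert's projective metric:
\[
H_R=\Big\{\eta:\ \max_iw_i(\eta)\le R\min_iw_i(\eta)\Big\},\qquad
\Theta_R=\{\theta:\ \|\theta\|\le L\},\quad \|\theta\|:=\sup_{x,y}\inner{\theta}{t(x)-t(y)}.
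\]
The polytopes $H_R$ exhaust the mixture family.
The ball $\Theta_R$ is used when $t$ is bounded, as in Ising models; any other center can be moved to $0$ by changing $\mu$.
Unbounded statistics are treated in Theorem~\ref{thm:expup}(ii).

\begin{definition}[Sample complexity]
Let $\mmix(D,R,\eps)$ be the least $m$ such that every mixture family of order $D$ has a proposal whose MC rule of size $m$ is $\eps$-faithful on $H_R$ with probability at least $9/10$.
Define $\mexp(D,R,\eps)$ in the same way, using $\Theta_R$ and exponential families with bounded statistic.
\end{definition}

Table~\ref{tab:rates} lists our results. In particular, for fixed $D$, the exact orders in $R$ and $\eps$ are $\eps^{-2}L^D\log L$ for mixture families and $\eps^{-2}L^{D/2}\log L$ for exponential families.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|}\hline
 & $3\le R\le2^{D/2}$ & $R\ge2^{D/2}$\\ \hline\hline
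$\eps^2\mmix$ (Theorem~\ref{thm:mix}) & $\Theta(D^2R\log\log R)$ & $(\Theta(L/D))^{D}\log L$\\ \hline
$\eps^2\mexp$ (Theorems~\ref{thm:expup} and~\ref{thm:exp}) & $O(D^2R\log\log R)$ & $(\Theta(L/D))^{D/2}\log L$\\ \hline
\end{tabular}
\caption{Sample complexity for $\eps\le10^{-4}$. All implied constants are universal.\label{tab:rates}}
\end{table}

\subsection{Earlier work on sampling and coresets}\label{sec:earlier}

Chatterjee and Diaconis~\cite{CD} found the sample size of importance sampling for a single target.
For a single Gram matrix, and so for the metric at a single parameter, $O(\eps^{-2}k\log k)$ samples drawn according to leverage scores suffice~\cite{CM}.

The general tool for uniform relative error is the sensitivity sampling of Langberg and Schulman~\cite{LS}.
In the form of Braverman et al.~\cite{BFL}, it uses $O(\eps^{-2}\mathfrak{S}\,d\log\mathfrak{S})$ samples, where $\mathfrak{S}$ is the total sensitivity and $d$ is a VC-type dimension.
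Eigel et al.~\cite{EST} give related bounds for nonlinear least squares.
Our upper bounds follow this strategy, combined with standard chaining.
However, the general theorems do not evaluate $\mathfrak{S}$ for our problem and give no lower bound for it.
Even with $d=O(D)$ and the estimate $\mathfrak{S}\le kR$ proved below, they would give $\log(DR)$ where the correct factor is $\log\log R$.

Among recent works, Alishahi et al.~\cite{AMOP} obtain nearly matching sampling bounds for regularized classification losses. Like them, we end our lower bounds with binomial anti-concentration.
Liberty et al.~\cite{LAK} and Cohen~\cite{Cohen} give nearly optimal coresets for softmax attention, which include additive approximations of $\nabla F$ on Euclidean balls.
They do not address relative error for $\nabla^2F$ or $B_F$.
We know of no earlier determination of the rates in Table~\ref{tab:rates}.

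\subsection{Two probabilistic tools}\label{sec:tools}

The first lemma is used in all upper bounds, and the second in all MC lower bounds. Both are proved in Appendix~\ref{sec:app}.

\begin{lemma}[Uniform sampling on a cell]\label{lem:cell}
Let $U$ be the unit ball of a norm on $\bbR^d$, with $d\le k$.
For $\xi\in2U$, let $A_\xi(x)=\omega_\xi(x)a(x)a(x)^\top$, where $a(x)\in\bbR^k$ and $\omega_\xi(x)\ge0$ is convex in $\xi$. Put $M_\xi=\int A_\xi\,\dd\mu$.
Suppose that $M_0\succ0$ and
\[
M_0/8\preceq M_\xi\preceq8M_0,\qquad A_\xi(x)\preceq\sigma q(x)M_0\qquad(\xi\in2U,\ x\in\calX).
\]
If $\eps,\beta\in(0,1)$ and $m\ge C\sigma\eps^{-2}(k+\log(1/\beta))$, then with probability at least $1-\beta$,
\[
(1-\eps)M_\xi\preceq\int A_\xi\,\dd\nu_\calS\preceq(1+\eps)M_\xi\qquad\text{for all }\xi\in U.
\]
\end{lemma}

When $\calX$ is finite, we describe a rule by its {\em relative weights} $r(x)=\nu(\{x\})/\mu(\{x\})$.
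For an MC rule, $r(x)=N_x/(m\pi_x)$, where $\pi_x$ is the probability of drawing $x$ and $N_x$ is the number of such draws; if $\pi_x=0$ then $r(x)=0$. In particular, $E[r(x)]\le1$.

\begin{lemma}[Accurate weights need many samples]\label{lem:count}
Let $Y_1,\ldots,Y_Q$ be disjoint blocks of $n$ points each in a finite $\calX$, with $Qn\ge2$, and let $0<\gamma\le1/16$.
If an MC rule of size $m$ satisfies $\sum_{i\le Q}\max_{y\in Y_i}|r(y)-1|\le\gamma Q$ with probability at least $7/8$, then $m\ge c\gamma^{-2}Qn\log(2n)$.
\end{lemma}

\subsection{Paper organization}

Mixture families occupy \S\ref{sec:mix}: the upper bound is in \S\ref{sec:mixup}, its optimality in \S\ref{sec:mixlow}, and arbitrary rules in \S\ref{sec:rules}.
Exponential families are treated in the same order in \S\ref{sec:exp}.
We apply the results to clustering in \S\ref{sec:clust} and list what remains open in \S\ref{sec:concl}.

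\section{Sample Complexity of Mixture Families}\label{sec:mix}

The case $D=1$ shows the mechanism.
Normalize the integrand of $G''(\eta)$ to a probability density.
This density changes by a bounded factor when $\log\frac{\eta}{1-\eta}$ moves by $1$, so an average of $O(L)$ such densities serves as a proposal for all of $H_R$.
A union bound then costs a further factor $\log L$.
We now carry this out in general order, and then show that nothing is lost.

\subsection{A proposal for the general $D$-order case}\label{sec:mixup}

By Eq.~\ref{eq:hessG} and homogeneity, $\nu$ is $\eps$-faithful on $H_R$ exactly when it integrates $\inner{v}{\bp}^2/\inner{w}{\bp}$ with relative error at most $\eps$, for all $v\perp\one$ and $w\in[1,R]^k$.
For a positive vector $w$, define
\[
M(w)=\int\frac{\bp\bp^\top}{\inner{w}{\bp}}\,\dd\mu,\qquad
\ell_w(x)=\frac{\bp(x)^\top M(w)^{-1}\bp(x)}{\inner{w}{\bp(x)}}.
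\]
The matrix $M(w)$ is finite and positive definite.
The leverage score $\ell_w$ has integral $k$ and is unchanged when $w$ is rescaled.
If $w'\le w\le\lambda w'$ coordinatewise, then $M(w)\succeq M(w')/\lambda$, and so
\begin{equation}\label{eq:lev}
\ell_w\le\lambda\,\ell_{w'}.
\end{equation}
For an integer $n\ge1$, let $\calW_n$ be the set of vectors $(R^{j_0/n},\ldots,R^{j_D/n})$ with $j_i\in\{0,\ldots,n-1\}$ and $\min_ij_i=0$.
Thus $\calW_1=\{\one\}$ and $|\calW_n|\le kn^D$. Our proposal is
\[
\boxed{\ q_n(x)=\frac1{k|\calW_n|}\sum_{w\in\calW_n}\ell_w(x).\ }
\]

\begin{theorem}[The MC mixture generator is faithful]\label{thm:mixup}
For every mixture family, every $n\ge1$ and all $\eps,\beta\in(0,1)$, the MC rule with proposal $q_n$ is $\eps$-faithful on $H_R$ with probability at least $1-\beta$ as soon as
\[
m\ge C\eps^{-2}D\,|\calW_n|\,R^{1/n}\big(D\log\log R+\log(1/\beta)\big).
\]
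\end{theorem}

\begin{proof}
Rescale a given $w\in[1,R]^k$ so that its least entry is $1$. Some $w'\in\calW_n$ then satisfies $w'\le w\le R^{1/n}w'$.
By Eq.~\ref{eq:lev}, $\ell_w\le\sigma_0q_n$ with $\sigma_0=k|\calW_n|R^{1/n}$.

Let $w^0$ range over the points of $[1,R]^k$ whose entries are powers of $5/4$. There are at most $(1+5L)^k$ of them.
The cells $\{w^\xi:\|\xi\|_\infty\le1\}$, where $w^\xi_i=w^0_i(1+\xi_i/4)$, cover $[1,R]^k$.
The weight $\omega_\xi=1/\inner{w^\xi}{\bp}$ is convex in $\xi$, and lies between $\frac23\omega_0$ and $2\omega_0$ for $\|\xi\|_\infty\le2$.
Since $zz^\top\preceq(z^\top M^{-1}z)M$ for every $M\succ0$, we get
\[
\omega_\xi\,\bp\bp^\top\preceq2\ell_{w^0}M(w^0)\preceq2\sigma_0q_nM(w^0).
\]
Apply Lemma~\ref{lem:cell} to each cell with failure probability $\beta(1+5L)^{-k}$, and note that $1+\log(1+5L)\le C\log L$ for $R\ge3$.
\end{proof}

The same proof applies to any proposal $q\ge q_n/\kappa$, at the price of a factor $\kappa$ in $m$.
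For $n=1$ it is therefore enough to know the single matrix $M(\one)$ up to a constant factor.

\subsection{Optimality among all proposals}\label{sec:mixlow}

\begin{theorem}[Sample complexity of mixture families]\label{thm:mix}
Let $D\ge1$, $R\ge3$ and $0<\eps\le10^{-4}$.
\begin{enumerate}
\item[(i)] If $R\le2^{D/2}$, then $\ cD^2R\log\log R\le\eps^2\,\mmix(D,R,\eps)\le CD^2R\log\log R$.
\item[(ii)] If $R\ge2^{D/2}$, then $\ (cL/D)^D\log L\le\eps^2\,\mmix(D,R,\eps)\le(CL/D)^D\log L$.
\end{enumerate}
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:mixup}.
Take $n=1$ for (i). For (ii) take $n=\lceil L/D\rceil\le4L/D$, so that $R^{1/n}\le e^D$.

For the lower bounds, we build families on which faithfulness forces many individual weights to be accurate.
The next lemma frees us from normalizing the components. In this section we write $\delta=r-1$.

\begin{lemma}[Realization]\label{lem:real}
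Let $(b(y))_{y\in Y}$ be finitely many nonzero nonnegative vectors that span $\bbR^k$.
There is a mixture family on $Y\cup\{*\}$ for which every rule that is $\eps$-faithful on $H_R$ satisfies
\begin{equation}\label{eq:test}
\Big|\sum_{y\in Y}\delta(y)h(y)\Big|\le2\eps\sum_{y\in Y}h(y)
\end{equation}
for each test function $h(y)=\inner{v}{b(y)}^2/\inner{w}{b(y)}$ with $v\perp\one$ and $w\in[1,R]^k$, provided that $r(*)\le40$ or $v\perp\sum_yb(y)$.
\end{lemma}

\begin{proof}
Let $\mu$ be the counting measure. Put $\bp(y)=\tau(b(y)+\tau\one)$ and $\bp(*)=\one-\sum_y\bp(y)$.
For small $\tau>0$, the components are positive, linearly independent probability densities.
For $v\perp\one$ we have $\inner{v}{\bp(y)}=\tau\inner{v}{b(y)}$ and $\inner{v}{\bp(*)}=-\tau\sum_y\inner{v}{b(y)}$.
Hence, uniformly in $v$ and $w$, the integrand $\inner{v}{\bp}^2/\inner{w}{\bp}$ equals $\tau h(y)(1+O(\tau))$ at $y$.
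At $*$ it is $O(\tau^2)\sum_yh(y)$ by the Cauchy-Schwarz inequality, and it vanishes if $v\perp\sum_yb(y)$.
As the weights are nonnegative, faithfulness gives $|\sum rh-\sum h|\le(\eps+O(\tau))\sum h$. Take $\tau$ small.
\end{proof}

If an MC rule is faithful with probability $9/10$, then by Markov's inequality for $r(*)$, all the inequalities of Eq.~\ref{eq:test} hold together with probability at least $9/10-1/40=7/8$.

\begin{fact}[Peaked tests]\label{fact:peak}
Let $Y'\subset Y$. Suppose that for each $y^*\in Y'$, Eq.~\ref{eq:test} holds for some nonzero $h\ge0$ supported on $Y'$ with $\sum_{y\ne y^*}h(y)\le h(y^*)/2$. Then $|\delta|\le6\eps$ on $Y'$.
\end{fact}

Indeed, at a maximizer $y^*$ of $|\delta|$ on $Y'$ we get $|\delta(y^*)|h(y^*)/2\le3\eps h(y^*)$.

As a first use, let the $b(y)$ be the basis vectors $e_0,\ldots,e_D$, let $v=e_0-e_1$, and take $(w_0,w_1)=(1,3)$ or $(3,1)$.
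Fact~\ref{fact:peak} applies to $Y'=\{e_0,e_1\}$, and Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:base}
\mmix(D,R,\eps)\ge c\eps^{-2}\qquad\text{for all }D\ge1,\ R\ge3.
\end{equation}

\subsubsection{Large radius}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mix}(ii)]
If $L<24D$, then Eq.~\ref{eq:base} suffices. So let $L\ge24D$, $\Gamma=16^k$ and $n=\lfloor L/\log\Gamma\rfloor$.
Let $Y'$ be a largest subset of $\{0,\ldots,n\}^k$ on which the sum of the coordinates is constant. Then
\[
|Y'|\ge\frac{(n+1)^k}{kn+1}\ge\frac{(n+1)^D}{k}\ge\Big(\frac L{12D}\Big)^D .
\]
Put $v=e_0-e_1$ and $z(\alpha)=(2\Gamma^{-\alpha_0},\Gamma^{-\alpha_1},\ldots,\Gamma^{-\alpha_D})$, so that $\inner{v}{z(\alpha)}\ne0$.
Use the vectors $b(\alpha)=z(\alpha)/\inner{v}{z(\alpha)}^2$ for $\alpha\in Y'$.
To span $\bbR^k$, add the vectors $e_0+e_1,e_2,\ldots,e_D$, which are orthogonal to $v$.

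For $\alpha^*\in Y'$, test with $w_i=\Gamma^{\alpha^*_i}\in[1,R]$.
Then $h(\alpha)=1/\inner{w}{z(\alpha)}$, and $h(\alpha^*)=1/(k+1)$.
For $\alpha\ne\alpha^*$ we have $d:=\max_i(\alpha_i^*-\alpha_i)\ge1$ and $h(\alpha)\le\Gamma^{-d}$.
The integers $d-\alpha^*_i+\alpha_i$ are nonnegative and sum to $kd$, so at most $\binom{kd+k-1}{k-1}\le4^{kd}$ points have a given $d$. Thus
\[
\sum_{\alpha\ne\alpha^*}h(\alpha)\le\frac1{4^k-1}\le\frac1{2(k+1)}.
\]
Fact~\ref{fact:peak} and Lemma~\ref{lem:count}, with the single block $Y'$, give $\mmix\ge c\eps^{-2}|Y'|\log|Y'|$.
Finally, $\log|Y'|\ge D\log(L/(12D))\ge c\log L$.
\end{proof}

\subsubsection{Small radius}\label{sec:small}

Here a test makes three choices: the tangent vector selects a group of points, one part of $w$ selects a cell within the group, and another part of $w$ probes the cell.

Let $R\le2^{D/2}$. If $D<24$, then $R$ is bounded and Eq.~\ref{eq:base} suffices. So assume $D\ge24$ and put $J=\lfloor D/12\rfloor\ge2$.

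When $R\ge129$, the construction depends on an integer $n\ge1$ with $128n\le R-1$.
Let $s\ge1$ be the largest integer with $N:=\binom{2s}{s}\le(R-1)/(64n)$, and let $\calT$ consist of all $s$-subsets of $[2s]$.
When $R<129$, take instead $n=s=N=1$ and $\calT=\{\{1\}\}$.
For $S,T\in\calT$, put $\Delta_{ST}=(R-1)|S\setminus T|/s$. In both cases,
\begin{equation}\label{eq:sel}
Nn\ge R/512,\qquad s\le D/3,\qquad\sum_{S\ne T}\frac1{\Delta_{ST}}\le\frac1{16n}\quad\text{for each }T\in\calT.
\end{equation}
This is clear for $R<129$. Otherwise, the ratios $\binom{2s+2}{s+1}/\binom{2s}{s}$ lie in $[3,4]$, which gives the first bound and also $3^s\le R\le3^{D/3}$.
The last bound follows from
\[
\sum_{d=1}^s\frac sd\binom sd^2\le2\sum_{d=1}^s\binom{s+1}{d+1}\binom s{s-d}\le2\binom{2s+1}{s+1}\le4N.
\]

Since $2s+4J\le D$, we can reserve three disjoint sets of coordinates in $\bbR^k$: $2J$ {\em group} coordinates with basis vectors $e_g^\pm$, $2s$ {\em selector} coordinates, and $2J$ {\em probe} coordinates with basis vectors $f_j,f'_j$.
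Let $Z$ be a finite set, to be specified. Each $z\in Z$ carries a sign $\varsigma(z)$ and a nonnegative vector $\phi(z)$ on the probe coordinates. Define
\[
b(g,S,z)=e_g^{\varsigma(z)}+\tfrac1s\one_S+\phi(z)\qquad(g\in[J],\ S\in\calT,\ z\in Z),
\]
where $\one_S$ lives on the selector coordinates.
To span $\bbR^k$, add the vectors $e_g^++e_g^-$ and all basis vectors outside the group coordinates.

Fix $g$ and $T\in\calT$. Take $v=e_g^+-e_g^-$. Let $w$ equal $R$ on the selectors outside $T$, and $1$ on all other non-probe coordinates.
The resulting test vanishes outside group $g$, and
\begin{equation}\label{eq:h}
h(g,S,z)=\frac1{2+\Delta_{ST}+\inner{w}{\phi(z)}}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mix}(i)]
If $R\ge129$, take $\Gamma=49$ and $n=\lfloor L/\log49\rfloor$, which satisfies $128n\le R-1$. If $R<129$, take $\Gamma=3$ and $n=1$.
Let $Z=[J]\times[n]$, with all signs $+$, and put $\phi(j,i)=\Gamma^{-i}f_j+\Gamma^{i-n}f_j'$.
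For arbitrary $a_1,\ldots,a_J\in\{0,\ldots,n\}$, give $w$ the values $\Gamma^{a_j}$ on $f_j$ and $\Gamma^{n-a_j}$ on $f'_j$. These values lie in $[1,R]$.
Then $\sum\delta h=\sum_j\psi_j(a_j)$, where
\[
\psi_j(a)=\sum_{S\in\calT}\sum_{i=1}^n\frac{\delta(g,S,j,i)}{2+\Delta_{ST}+\Gamma^{a-i}+\Gamma^{i-a}}.
\]
Assume that all the inequalities of Eq.~\ref{eq:test} hold.
For fixed $g$, put $\mathcal{E}_j(S)=\max_i|\delta(g,S,j,i)|$ and $\mathcal{E}(S)=\sum_j\mathcal{E}_j(S)$. Choose $T$ to maximize $\mathcal{E}$.

Suppose first that $R\ge129$, and consider the coefficients of $\delta$ in $\psi_j(a)$.
The one with $S=T$ and $i=a$ is $1/4$.
The others with $S=T$ sum to at most $2/48$, and to at most $1/48$ when $a=0$.
Those with $S\ne T$ lie in $[0,1/\Delta_{ST}]$ and sum to at most $1/16$ by Eq.~\ref{eq:sel}.
Hence $\sum h\le J/2$, and Eq.~\ref{eq:test} gives $|\sum_j\psi_j(a_j)|\le\eps J$.
Since the $a_j$ can be chosen separately,
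\begin{equation}\label{eq:osc}
\sum_j\big(\max_a\psi_j(a)-\min_a\psi_j(a)\big)\le2\eps J.
\end{equation}
On the other hand, if $a\in[n]$ attains $\mathcal{E}_j(T)$, then
\[
|\psi_j(a)-\psi_j(0)|\ge\Big(\frac14-\frac3{48}\Big)\mathcal{E}_j(T)-n\sum_{S\ne T}\frac{\mathcal{E}_j(S)}{\Delta_{ST}}.
\]
Sum over $j$, and use $\mathcal{E}(S)\le\mathcal{E}(T)$ and Eq.~\ref{eq:sel}. The left side of Eq.~\ref{eq:osc} is then at least $\mathcal{E}(T)/8$.

If $R<129$, then $\psi_j(a)$ has a single coefficient, equal to $1/4$ for $a=1$ and to $3/16$ for $a=0$.
So Eq.~\ref{eq:osc} holds again, and its left side is $\mathcal{E}(T)/16$.

In both cases, $\mathcal{E}(S)\le32\eps J$ for all $g$ and $S$.
Apply Lemma~\ref{lem:count} with $\gamma=32\eps$ to the $Q=J^2N$ blocks indexed by $(g,S,j)$. We obtain
\[
\mmix\ge c\eps^{-2}J^2Nn\log(2n)\ge c\eps^{-2}D^2R\log\log R.
\]
\end{proof}

\subsection{Arbitrary quadrature rules}\label{sec:rules}

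With a different probe, the same construction constrains rules whose nodes and weights are chosen freely.

\begin{theorem}[Lower bound for all positive rules]\label{thm:rules}
Let $3\le R\le2^{D/2}$ and $0<\eps\le10^{-4}$. There is a mixture family of order $D$ for which every rule that is $\eps$-faithful on $H_R$ has at least $cD^2R\min\{\eps^{-2},D\}$ nodes.
\end{theorem}

Thus, for $\eps\ge D^{-1/2}$, iid sampling is within $O(\log\log R)$ of the best rule in the worst case.
The probe is a complete bipartite graph, in the spirit of the lower bounds for cut sparsifiers~\cite{ACK}.

\begin{proof}
The claim is trivial for $D<24$. Otherwise use the construction of \S\ref{sec:small} with $n=1$, $Z=[J]^2\times\{+,-\}$, $\varsigma(i,j,\pm)=\pm$ and $\phi(i,j,\pm)=f_i+f_j'$.
By symmetry, $e_g^+-e_g^-\perp\sum_yb(y)$. So every faithful rule satisfies Eq.~\ref{eq:test} for the tests of Eq.~\ref{eq:h}.

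Fix $g$. Let $X^S_{ij}$ be the average of $\delta(g,S,i,j,\pm)$ over the two signs.
Put $\|X\|_\square=\max_{\sigma,\sigma'\in\{\pm1\}^J}\sigma^\top X\sigma'$, and choose $T$ to maximize $\|X^T\|_\square$.
Give $w$ the values $(3+\sigma_i)/2$ on $f_i$ and $(3+\sigma'_j)/2$ on $f'_j$. By Eqs.~\ref{eq:test} and~\ref{eq:sel},
\[
\Big|\sum_{S,i,j}\frac{X^S_{ij}}{\Delta_{ST}+5+(\sigma_i+\sigma_j')/2}\Big|\le2\eps J^2\Big(\frac14+\frac1{16}\Big)=\frac58\eps J^2 .
\]
Apply this to $(\alpha\sigma,\alpha'\sigma')$ for $\alpha,\alpha'\in\{\pm1\}$, and average with the signs $\alpha\alpha'$. We get
\[
\Big|\sum_S\kappa(\Delta_{ST})\,\sigma^\top X^S\sigma'\Big|\le\frac58\eps J^2,\qquad
\kappa(\Delta)=\frac1{2(\Delta+4)(\Delta+5)(\Delta+6)}.
\]
Here $\kappa(0)=1/240$. Also $\kappa(\Delta)\le1/(60\Delta)$, so $\sum_{S\ne T}\kappa(\Delta_{ST})\le1/960$.
Choosing $\sigma,\sigma'$ to attain $\|X^T\|_\square$ shows that $\|X^S\|_\square\le\gamma J^2$ for all $S$, where $\gamma=200\eps$.

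Fix $S$, and let $X_i$ be the rows of $X^S$.
We have $\sum_i|\inner{X_i}{\one}|\le\gamma J^2$. Khintchine's inequality, with random $\sigma'$, gives $\sum_i\|X_i\|_2\le\sqrt2\gamma J^2$.
So at least $J/2$ rows satisfy both $|\inner{X_i}{\one}|\le4\gamma J$ and $\|X_i\|_2\le6\gamma J$.
For such a row, the vector $X_i+\one$ of averaged weights has sum at least $J/2$ and Euclidean norm at most $6\gamma J+\sqrt J$.
By the Cauchy-Schwarz inequality, it has at least $c\min\{\eps^{-2},J\}$ nonzero entries.
Summing over these rows and over $S$ and $g$ gives at least $cJ^2N\min\{\eps^{-2},J\}$ nodes.
\end{proof}

\section{Sample Complexity of Exponential Families}\label{sec:exp}

\subsection{A proposal for the general $D$-order case}

Put $a(x)=(1,t(x))\in\bbR^k$, and define
\[
M_\nu(\theta)=\int aa^\top e^{\inner{\theta}{t}}\dd\nu,\qquad M=M_\mu,\qquad
\ell_\theta(x)=e^{\inner{\theta}{t(x)}}a(x)^\top M(\theta)^{-1}a(x).
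\]
A variance is a minimal second moment, so
\[
u^\top\nabla^2F_\nu(\theta)u=\min_{u_0\in\bbR}\frac{(u_0,u)^\top M_\nu(\theta)(u_0,u)}{M_\nu(\theta)_{00}}.
\]
Consequently, $\nu$ is $\eps$-faithful wherever
\begin{equation}\label{eq:mom}
(1-\eps/3)M(\theta)\preceq M_\nu(\theta)\preceq(1+\eps/3)M(\theta).
\end{equation}

Suppose now that $t$ is bounded. Translating $t$ does not change the Hessians, so we assume that $t$ vanishes somewhere. Then $|\inner{\theta}{t(x)}|\le\|\theta\|$.
Let $\calN\subset\Theta_R$ be a $1$-net of $\Theta_R$ for $\|\cdot\|$, with $|\calN|\le(1+2L)^D$. Our proposal is
\[
\boxed{\ q(x)=s(x)/\mathfrak{S},\qquad s(x)=\max_{\theta\in\calN}\ell_\theta(x),\qquad\mathfrak{S}=\int s\,\dd\mu.\ }
\]

The obvious bound $\mathfrak{S}\le k|\calN|$ has exponent $D$. The next lemma halves it.
It groups points according to a sum of primal and dual coordinates. This device goes back to Minty~\cite{Minty}, and a similar one halves the exponent in the approximation of convex bodies by polytopes~\cite{Dudley}.
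A rank argument adapts it to leverage scores.

\begin{lemma}[Total leverage]\label{lem:total}
We have $\mathfrak{S}\le\min\{kR,\ (C(1+L/D))^{D/2}\}$.
\end{lemma}

\begin{proof}
For $\theta\in\Theta_R$, the function $e^{\inner{\theta}{t}}$ varies by a factor at most $R$. As in Eq.~\ref{eq:lev}, $\ell_\theta\le R\ell_0$, and so $\mathfrak{S}\le kR$.

For the second bound we use Milman's theorem~\cite[Chapter 7]{Pisier}: for every origin-symmetric convex body $U\subset\bbR^D$ there is a centered ellipsoid $V$ such that $C^D$ translates of $V$ cover $U$, and $C^D$ translates of the polar $V^\circ$ cover $U^\circ$.
Let $U$ be the unit ball of $\|\cdot\|$, so that $t(x)\in U^\circ$.
After dual linear changes of $\theta$ and $t$, which preserve the leverage scores, we may assume that $V$ is the Euclidean unit ball.

Let $\theta_x$ be the first point of $\calN$ that attains $s(x)$, and put
\[
\zeta(x)=\theta_x/\sqrt L+\sqrt L\,t(x)\ \in\ \sqrt L\,(U+U^\circ).
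\]
The set on the right is covered by $C^D(1+4\sqrt{L/D})^D$ Euclidean balls of radius $\sqrt D$.
Partition $\calX$ according to the first ball that contains $\zeta(x)$.
If $x$ and $y$ lie in the same part $P$, then
\begin{equation}\label{eq:minty}
\inner{\theta_x-\theta_y}{t(x)-t(y)}\le\tfrac14\|\zeta(x)-\zeta(y)\|_2^2\le D.
\end{equation}
It remains to show that $\mathfrak{S}_P:=\int_Ps\,\dd\mu$ is at most $C^D$. Assume $\mathfrak{S}_P>0$.

Let $v_x$ be the positive multiple of $M(\theta_x)^{-1}a(x)$ with $v_x^\top M(\theta_x)v_x=1$.
Then $f_x(y)=\inner{v_x}{a(y)}^2e^{\inner{\theta_x}{t(y)}}$ is a probability density in $y$, and $f_x(x)=s(x)>0$.
Let $X,X'$ be independent with density $s/\mathfrak{S}_P$ on $P$. Then $E[f_X(X')/s(X')]\le1/\mathfrak{S}_P$.
By symmetry, the AM-GM inequality and Eq.~\ref{eq:minty},
\[
\frac1{\mathfrak{S}_P}\ge E\sqrt{\frac{f_X(X')f_{X'}(X)}{s(X')s(X)}}\ge e^{-D/2}E|W(X,X')|,\qquad
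W(x,y)=\frac{\inner{v_x}{a(y)}\inner{v_y}{a(x)}}{\inner{v_x}{a(x)}\inner{v_y}{a(y)}}.
\]
The kernel $W$ has unit diagonal and rank at most $k^2$.
Its matrix on any $k^2+1$ points is singular, and so cannot be strictly diagonally dominant.
Hence the absolute values of its off-diagonal entries sum to at least $1$.
Taking these points iid gives $E|W(X,X')|\ge1/(k^2(k^2+1))$.
Therefore $\mathfrak{S}_P\le k^2(k^2+1)e^{D/2}\le C^D$.
\end{proof}

\begin{theorem}[The MC exponential generator is faithful]\label{thm:expup}
Let $\eps,\beta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $t$ is bounded, the MC rule with the above proposal is $\eps$-faithful on $\Theta_R$ with probability at least $1-\beta$ as soon as
\[
m\ge C\eps^{-2}\min\big\{DR,\ (C(1+L/D))^{D/2}\big\}\big(D\log\log R+\log(1/\beta)\big).
\]
\item[(ii)] Let $t$ be arbitrary, and let $K$ be a convex body in the interior of the natural parameter space.
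There are a proposal and a constant $C_K$, depending only on the family and on $K$, such that $m\ge C_K\eps^{-2}\log(2/\beta)$ gives the same guarantee on $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\theta\in\calN$, the weight $\omega_\xi=e^{\inner{\theta+\xi}{t}}$ is convex in $\xi$, and is within a factor $e^2<8$ of $\omega_0$ when $\|\xi\|\le2$.
Thus $\omega_\xi aa^\top\preceq8\ell_\theta M(\theta)\preceq8\mathfrak{S}qM(\theta)$.
Lemmas~\ref{lem:cell} and~\ref{lem:total}, with a union bound over $\calN$, give Eq.~\ref{eq:mom} on $\Theta_R$.

(ii) Choose a polytope that contains $K$ in its interior and lies in the interior of the natural parameter space. Let $\theta_j$ be its vertices.
Take $q\propto\|a\|_2^2\sum_je^{\inner{\theta_j}{t}}$, which is integrable.
By convexity, $e^{\inner{\theta}{t}}aa^\top\preceq C_Kq\,I$ on the polytope.
Since $M$ is continuous and positive definite, $K$ is covered by finitely many small balls to which Lemma~\ref{lem:cell} applies.
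\end{proof}

\subsection{Optimality of the exponent $D/2$}

\begin{theorem}[Sample complexity of exponential families]\label{thm:exp}
If $R\ge\max\{3,2^{D/2}\}$ and $0<\eps\le10^{-4}$, then
\[
(cL/D)^{D/2}\log L\le\eps^2\,\mexp(D,R,\eps)\le(CL/D)^{D/2}\log L.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:expup}(i), since $1+L/D\le4L/D$. For the lower bound, let $m=\mexp(D,R,\eps)$.
Take a finite spanning set $\calX=\{0\}\cup Y\subset\bbR^D$, with $0\notin Y$, and numbers $b(y)>0$, to be specified.
Put $t(x)=x$, $\mu(\{0\})=1$ and $\mu(\{y\})=\tau b(y)$.

For a successful proposal, Markov's inequality shows that with probability at least $7/8$ the MC rule $\nu$ is faithful and $\max_xr(x)\le40|\calX|$. We work on this event.
Every nonzero $r(x)$ is at least $1/m$. The constants in $O(\tau)$ below may depend on $m,\calX,b,R$, but not on the proposal.

The trace of $\nabla^2F(0)$ is positive and $O(\tau)$.
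If $r(0)=0$, the trace of $\nabla^2F_\nu(0)$ is either zero or bounded below independently of $\tau$.
So $r(0)>0$ when $\tau$ is small.
The probability measure proportional to $e^{\inner{\theta}{t}}\nu$ then gives mass $O(\tau)$ to $Y$.
By the Cauchy-Schwarz inequality, the squared mean of $\inner{v}{t}$ is $O(\tau)$ times its second moment. Hence, for $\theta\in\Theta_R$,
\[
v^\top\nabla^2F_\nu(\theta)v=\tau(1+O(\tau))\sum_{y\in Y}\frac{r(y)}{r(0)}h(y),\qquad h(y)=b(y)\inner{v}{y}^2e^{\inner{\theta}{y}}.
\]
The same formula with $r\equiv1$ holds for $F$. For small $\tau$, Eq.~\ref{eq:test} therefore holds for these $h$, now with $\delta(y)=r(y)/r(0)-1$.

Suppose that Fact~\ref{fact:peak} applies with $Y'=Y$, so that $|r(x)/r(0)-1|\le6\eps$ for all $x$.
Since $\sum_x\pi_xr(x)=1$, we get $|1/r(0)-1|\le6\eps$, and then $|r(x)-1|\le13\eps$ for all $x$.
Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:explow}
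m\ge c\eps^{-2}|\calX|\log|\calX|.
\end{equation}

If $L<48D$, take $Y=\{e_1,\ldots,e_D\}$, $b=1$, $\theta=0$ and $v=e_i$. Each test is supported on one point, and Eq.~\ref{eq:explow} suffices.

If $L\ge48D$, put $\rho=\sqrt{L/(12D)}\ge2$.
Let $\calX$ be a maximal $1$-separated subset of the centered Euclidean ball of radius $\rho$ that contains $0$.
It is a $1$-net of that ball, so it spans $\bbR^D$ and $|\calX|\ge\rho^D$.
Choose $v$ orthogonal to no point of $Y$, and put $b(y)=e^{-3D\|y\|_2^2}/\inner{v}{y}^2$.
For $y^*\in Y$ take $\theta=6Dy^*$, so that $\|\theta\|\le12D\rho^2=L$.
Then $h(y)=h(y^*)e^{-3D\|y-y^*\|_2^2}$.
For $j\ge1$, at most $(2j+3)^D\le5^{jD}$ points lie at a distance in $[j,j+1)$ from $y^*$, by a volume comparison. Thus
\[
\sum_{y\ne y^*}h(y)\le h(y^*)\sum_{j\ge1}(5e^{-3})^{jD}\le h(y^*)/3.
\]
So Eq.~\ref{eq:explow} holds, and $\log|\calX|\ge D\log\rho\ge c\log L$ completes the proof.
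\end{proof}

\section{Application to clustering}\label{sec:clust}

In~\cite{NH}, mixtures are clustered by running Bregman $k$-means~\cite{BMDG} on the MC generator. Faithfulness gives this procedure a guarantee for the true KL objective.
For mixtures $\eta_1,\ldots,\eta_N$ and a set $\mathcal{C}$ of centers of prescribed size, let $\mathrm{cost}_\Psi(\mathcal{C})=\sum_i\min_{\eta\in\mathcal{C}}B_\Psi(\eta_i:\eta)$.

\begin{corollary}[KL clustering from one sample]
Draw $\calS$ as in Theorem~\ref{thm:mixup}. With probability at least $1-\beta$, the following holds for all finite data sets in $H_R$ and all numbers of centers.
If $\mathcal{C}\subset H_R$ minimizes the cost for $G_{\nu_\calS}$ within a factor $\alpha$, then it minimizes the KL cost within a factor $\alpha(1+\eps)/(1-\eps)$.
\end{corollary}

\begin{proof}
Optimal centers can be taken to be cluster means~\cite{BMDG}, which lie in the convex set $H_R$.
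For centers in $H_R$, the two costs agree within a factor $1\pm\eps$ by Eq.~\ref{eq:div}.
\end{proof}

The sample size depends neither on $N$ nor on the number of centers, and the data may be chosen after the sample is drawn.

\section{Conclusion and perspectives}\label{sec:concl}

We have turned the convexity and consistency statements of~\cite{NH} into a uniform relative-error guarantee that needs neither AMF nor AEF (Theorems~\ref{thm:mixup} and~\ref{thm:expup}).
For mixtures, its sample size is minimax optimal up to universal constants when $R\le2^{D/2}$.
For larger $R$ it is optimal up to a factor $C^D$, for both types of family (Theorems~\ref{thm:mix} and~\ref{thm:exp}).

Three questions remain open. The first is to remove the factor $C^D$.
The second is to determine $\mexp$ for $R<2^{D/2}$, where we have proved no matching lower bound.
The third is computational. We have counted samples, and not the cost of constructing the proposals, which depend on the family through the matrices $M$.

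\appendix

\section{Proofs of the two probabilistic lemmas}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
After a linear change of $a$, assume $M_0=I$.
Fix a Euclidean unit vector $v$, and put $f_\xi=v^\top A_\xi v/q$ on $\{q>0\}$; the matrices $A_\xi$ vanish elsewhere.
For $\xi\in2U$ we have $0\le f_\xi\le\sigma$ and $E_q[f_\xi]=v^\top M_\xi v\le8$.
Let $\xi,\xi'\in U$ be at distance $\rho>0$ in the given norm, and put $e=(\xi-\xi')/\rho$. Convexity gives
\[
-\rho f_{\xi'-e}\le f_\xi-f_{\xi'}\le\rho f_{\xi+e}.
\]
Thus $|f_\xi-f_{\xi'}|\le\rho\sigma$ and $E_q[(f_\xi-f_{\xi'})^2]\le16\rho^2\sigma$.
Put $Z_\xi=\frac1m\sum_if_\xi(x_i)-E_q[f_\xi]$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,
\[
|Z_\xi-Z_{\xi'}|\le C\rho\big(\sqrt{\sigma y/m}+\sigma y/m\big).
\]
The same bound, with $\rho=1$, holds for $|Z_0|$.

Take $2^{-j}$-nets $U_j\subset U$ with $U_0=\{0\}$ and $|U_j|\le(3\cdot2^j)^k$.
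Link each point of $U_j$ to a point of $U_{j-1}$ at distance at most $2^{1-j}$.
Let $\Lambda=k+\log(1/\beta)$. Use $y=8(j+1)\Lambda$ for the links of level $j\ge1$, and $y=8\Lambda$ for $Z_0$.
Do this for every $v$ in a $1/4$-net of the sphere of size at most $9^k$.
The total failure probability is at most
\[
2\sum_{j\ge0}(27\cdot2^j)^ke^{-8(j+1)\Lambda}\le\beta .
\]
Otherwise, summing along chains and using the continuity of $Z_\xi$ gives
\[
\sup_{\xi\in U}|Z_\xi|\le C\big(\sqrt{\sigma\Lambda/m}+\sigma\Lambda/m\big)\le\eps/16
\]
for every $v$ in the net.
Hence $\int A_\xi\,\dd\nu_\calS-M_\xi$ has operator norm at most $\eps/8$. The claim follows since $M_\xi\succeq I/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $\lambda=8\gamma\le1/2$, and call a block {\em good} if $|r-1|<\lambda$ on it.
On the given event, at most $Q/8$ blocks are not good.
So at least three quarters of the $\lceil Q/2\rceil$ blocks of least $\pi$-mass are good.
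Hence one of these blocks is good with probability at least $\frac34\cdot\frac78>\frac12$.
Let $Y$ consist of its $\lceil n/2\rceil$ points of least mass.
Each $y\in Y$ has $0<\pi_y\le\bar\pi:=\min\{1/2,\,4/(Qn)\}$.

First, for $y\in Y$, the binomial variable $N_y$ lies in the interval $((1-\lambda)m\pi_y,(1+\lambda)m\pi_y)$ with probability greater than $1/2$.
Since $\pi_y\le1/2$, it gives mass at most $1/2$ to each positive integer; this is direct for the value $1$, and follows by induction on $m$ for larger values.
So the interval contains at least two integers. Its length is then at least $1$, and it contains at most $4\lambda m\pi_y$ integers.
Each has probability at most $C/\sqrt{m\pi_y}$. This gives
\begin{equation}\label{eq:c1}
\lambda^2m\bar\pi\ge c.
\end{equation}

Second, we use the reverse Chernoff bound of Klein and Young~\cite{KY}: if $N$ is binomial with parameters $m$ and $\pi$, where $0<\lambda,\pi\le1/2$ and $\lambda^2m\pi\ge3$, then $\Pr[N\le(1-\lambda)m\pi]\ge e^{-9\lambda^2m\pi}$.
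If $\lambda^2m\pi<3$, this probability is still at least $e^{-27}$.
Indeed, for $m\pi\ge12$ we can increase $\lambda$ to $\sqrt{3/(m\pi)}$, and for $m\pi<12$ we have $\Pr[N=0]\ge e^{-24}$.
Multinomial counts are negatively associated~\cite{JP}, so
\[
\frac12<\prod_{y\in Y}\Pr[N_y>(1-\lambda)m\pi_y]\le\exp\Big(-\frac n2\,e^{-27-9\lambda^2m\bar\pi}\Big).
\]
Thus $9\lambda^2m\bar\pi\ge\log n-28$.
Together with Eq.~\ref{eq:c1}, this gives $\lambda^2m\bar\pi\ge c\log(2n)$, which proves the lemma.
\end{proof}

\end{document}
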